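# A Tight Depth Law for Analog Neural Networks with Log-Normal Memristor Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memristor crossbars store the weights of a neural network as conductances, and device variability multiplies each weight by a log-normal factor of intensity σ. Averaging removes this noise with a redundancy exponential in σ². Here, we determine how much of this cost is necessary. Consider any classification task with compact, disjoint classes that cannot be told apart by the signs of the inputs. We prove that the least number of devices N in a reliable network of depth L satisfies ln N ≍ σ^{2/(2L−3)} + ln σ, uniformly in L ≥ 2, as σ → ∞. One, two and three hidden layers therefore give the exponents 2, 2/3 and 2/5, whatever the task. Without a depth limit, the cost is of order σ². The lower bounds allow arbitrary weights, skip connections and a different measurable activation at each neuron, while ReLU networks attain the upper bounds. The lower bounds rest on a robustness guarantee for simultaneous disturbances of all weights, whose dependence on network size is polylogarithmic with the optimal exponent. Strong device noise thus creates a complete depth hierarchy, even for comparing one number with a threshold.

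## Introduction

In-memory computing avoids the cost of moving the weights of a deep neural network (DNN) by performing multiplications inside memristor arrays. Its main difficulty is that a programmed conductance differs from its target. A common model replaces each weight θ by θe^{σg}, where g is a standard Gaussian. Ye et al. [1] use this model for perovskite memristors and rank fabrication conditions by a "usability" proportional to e^{−σ}. They also train with injected multinomial noise, with the aim of bringing deeper and wider networks to analog hardware. This raises a question that links fabrication to architecture: as usability falls, how many devices must be added, and should they be spent on width or on depth?

Existing robustness guarantees do not answer this question. The guarantee in [1] counts the weights whose disturbance factor lies outside {1/2, 1}, and under log-normal noise every weight does. Gaussian randomized smoothing [2], applied to the logarithms of the weights, covers such disturbances, but it loses a factor √N for N weights and does not see depth. Other studies follow the propagation of noise through given networks [3], bound the size of binary networks whose neurons flip at random [4], or build fault-tolerant networks from error-correcting codes [5]. Borras et al. [6] observed that networks trained with very strong multiplicative activation noise learn to encode information as zero versus nonzero. To our knowledge, no matching upper and lower bounds on device count as a function of noise and depth have been available for the log-normal model.

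Depth has been studied extensively without noise. Following the separations in [7, 8], Safran [9] recently proved an exponential hierarchy between all adjacent depths of ReLU networks. These results use specially constructed targets and restrict the activation. Some restriction is necessary, because a suitable activation makes two hidden layers of bounded width universal [10]. The closest relative of our result is the Boolean *coin problem*: depth-D circuits of AND and OR gates need size exp(Θ(p^{−1/(D−1)})) to detect a bias p in independent coins, and this size suffices [11–14]. That lower bound does not apply to neural networks, since a single noiseless neuron solves the coin problem by counting.

In this study, we show that strong log-normal noise takes away a neuron's ability to count, whatever its activation, while leaving it able to compute a NOR gate. We use these two facts to determine the logarithm of the optimal device count, up to a constant factor, at every depth. The exponents are the same for every task that depends on the magnitudes of its inputs. We also obtain a robustness guarantee in which √N is replaced by (ln N)^{L−3/2} in the strong-noise regime.

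## Results

### Device Cost of Reliable Classification

In an analog DNN, neuron v computes

$$
z_v=\sum_u \theta_{uv}\,\xi_{uv}\,y_u,\qquad y_v=\psi_v(z_v),\qquad \xi_{uv}=e^{\sigma g_{uv}}, \tag{1}
$$

where the $g_{uv}$ are independent standard Gaussians. Every weight and every bias is one noisy device, including those of the output neuron $o$. The activations $\psi_v$ are arbitrary Borel functions. The network accepts the input $x\in\mathbb R^d$ if $z_o>0$, and $f_\sigma(\theta,x)$ denotes the probability of acceptance. Depth counts layers of devices, so one hidden layer means $L=2$. Full conventions are given in Materials and Methods.

An **analog task** is a pair of disjoint compact sets $A,B\subset\mathbb R^d$ such that some $a\in A$ and $b\in B$ satisfy $\operatorname{sign}a_i=\operatorname{sign}b_i$ for all $i$. Examples are the standard two-moons task and the pair $A=\{2\}$, $B=\{1\}$. A condition of this kind is needed because the noise preserves signs: one device distinguishes $1$ from $-1$.

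A network *solves* the task if $f_\sigma\ge 2/3$ on $A$ and $f_\sigma\le1/3$ on $B$. Let $N_L(\sigma)$ be the least number of devices in a network of depth at most $L$ that does so.

**Theorem 1 (Depth law).** *For every analog task there are constants $c,C,\sigma_0>0$ such that, for all $\sigma\ge\sigma_0$ and all $L\ge2$,*

$$
c\left(\sigma^{2/(2L-3)}+\ln\sigma\right)\le \ln N_L(\sigma)\le C\left(\sigma^{2/(2L-3)}+\ln\sigma\right). \tag{2}
$$

*The upper bound is attained by a layered ReLU network which, with probability at least $2/3$ over one draw of its devices, classifies all points of $A\cup B$ correctly at once.*

**Theorem 2 (Unrestricted depth).** *For every analog task and all large $\sigma$, the least number of devices over all depths is $\Theta(\sigma^2)$. A ReLU network of depth $O(\ln\sigma)$ attains this order.*

| Hidden layers | Optimal number of devices |
|---|---|
| 1 | $\exp\Theta(\sigma^{2})$ |
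| 2 | $\exp\Theta(\sigma^{2/3})$ |
| 3 | $\exp\Theta(\sigma^{2/5})$ |
| 4 | $\exp\Theta(\sigma^{2/7})$ |
| unrestricted | $\Theta(\sigma^2)$ |

At every fixed depth, one more layer gives a superpolynomial saving. Since the constants in (2) do not depend on $L$, a cost polynomial in $\sigma$ first becomes possible at depth $(1+o(1))\ln\sigma/\ln\ln\sigma$.

### Robustness Induced by Log-Normal Noise

As in [1], we consider a multiplicative disturbance $\theta*\delta$ of the weights, here with all $\delta_{uv}>0$. A *first-layer neuron* is a hidden neuron fed only by the inputs and its bias. We group the devices into *blocks*: the devices entering a first-layer neuron form one block, and every other device is a block by itself. Put

$$
\varepsilon(\delta)=\max_{\text{blocks }\mathcal B}\Big(\sum_{e\in\mathcal B}\ln^2\delta_e\Big)^{1/2}\le\sqrt{d+1}\,\max_e|\ln\delta_e|.
$$

**Theorem 3 (Robustness guarantee of log-normal noise).** *Let $L\ge2$, $\sigma\ge2$ and $C_0=10^5$. Every network with $N$ devices and depth at most $L$ satisfies, for all $x$, $\theta$ and $\delta$,*

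$$
|f_\sigma(\theta*\delta,x)-f_\sigma(\theta,x)|\le\frac{1+\varepsilon(\delta)}{\sigma}\,\big(C_0\ln(N+\sigma)\big)^{L-3/2}. \tag{3}
$$

All weights may be disturbed at once, by an adversary who knows the network and the input but not the noise. For example, fix $d$ and $L$. Halving an arbitrary subset of the weights has a vanishing effect when $\sigma/(\ln(N+\sigma))^{L-3/2}\to\infty$.

The same guarantee limits what a small network can do. Replacing the input $a$ by an input $b$ with the same signs is itself a multiplicative disturbance of the input weights, so (3) prevents a small network from noticing the change. This gives the lower bound in Theorem 1. The upper bound in Theorem 1 then shows that the exponent $L-3/2$ cannot be reduced for any $L$.

### Discussion on Depth and Usability

The exponent has a simple interpretation. Changing an input by a constant factor shifts the relevant Gaussians by about $1/\sigma$. A first-layer neuron that fires with probability $N^{-\Theta(1)}$ works in the Gaussian tail, where this shift changes its firing probability by a relative amount $\sqrt{\ln N}/\sigma$. Each further hidden layer can multiply this signal by about $\ln N$. The output neuron can read a signal of constant size. Reliable classification therefore begins when $(\ln N)^{1/2+(L-2)}$ is of order $\sigma$.

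When the non-monotonic factor in [1] equals one, usability is $U=e^{-\sigma}$. By Theorem 1, the device count with one hidden layer grows faster than every power of $1/U$. With two hidden layers it grows more slowly than every positive power of $1/U$. The number of devices saved by an improvement in fabrication therefore depends strongly on the depth of the network.

The lower bounds hold for all weights, so no training method avoids them, and neither does a deterministic distortion of the programmed conductances. They also persist under additional independent multiplicative noise, including the multinomial noise of [1], because one can condition on that noise before bounding the difference of acceptance probabilities.

Our results are asymptotic. The constants are large and depend on the task and its dimension, so we make no numerical claim for the usabilities between 0.12 and 0.93 reported in [1]. The constructions also use the full freedom of model (1), in which weights have unlimited range and there is no additive noise.

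## Conclusion

Under strong log-normal weight noise, the growth of the device cost is governed by depth. With one hidden layer, averaging is optimal up to the constant in the exponent. Deeper networks do much better by amplifying rare firing events, and no choice of activation improves on the exponents achieved by ReLU. The sharp constants, and the cost when the conductance range is bounded, remain open.

## Materials and Methods

### 1. Network model

A network is a finite directed acyclic graph without parallel edges. Its sources carry $x_1,\dots,x_d$ and the constant $1$. Every other vertex is a neuron, has an incoming edge, and lies on a path to the output neuron. The edges are the devices, and their weights are arbitrary real numbers. The depth is the largest number of edges on a path. The summands in (1) are called *currents*. Ties between their absolute values are broken by a fixed order of the devices.

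### 2. Gaussian estimates

We write $\varphi$ and $\bar\Phi$ for the standard Gaussian density and upper tail, and TV for total variation distance. We use the following standard facts. The hazard rate $\varphi/\bar\Phi=-(\ln\bar\Phi)'$ is increasing. For $t\ge0$,

$$
t\le\frac{\varphi(t)}{\bar\Phi(t)}\le t+1,\qquad \bar\Phi(t)\le\tfrac12e^{-t^2/2}. \tag{4}
$$

For every vector $h$,

$$
\mathrm{TV}\big(\mathcal N(0,I),\mathcal N(h,I)\big)\le \|h\|_2/\sqrt{2\pi}. \tag{5}
$$

### 3. Random restrictions

A *$q$-random restriction* treats Boolean variables independently. It leaves each one free with probability $q$ and otherwise fixes it to a uniform value. Composing independent $q$- and $q'$-random restrictions gives a $qq'$-random restriction. A *term of width $t$* is a conjunction of at most $t$ literals on distinct variables. Decision trees may have arbitrary values at their leaves.

## Supplementary Information

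### Supplementary Note 1: Sums of Log-Normal Currents

Sums of strongly dispersed log-normal variables are dominated by their largest terms, as in the random energy model [15, 16]. We need estimates that hold for arbitrary signed coefficients. For hidden neurons we need them in total variation, so that they survive an arbitrary activation.

In this note $M\ge3$, $\ell=\ln M$, $R=2\sqrt\ell$ and $k=\lceil11\ell\rceil$. Let $1\le n\le M$, and let $X_j=c_je^{\sigma g_j}$ for $j\le n$, with fixed $c_j\ne0$. Write $z=\sum_jX_j$ and $|X_j|=e^{\sigma Y_j}$, so that $Y_j=\mu_j+g_j$ for constants $\mu_j$. Let $X_*$ be the current of largest absolute value.

**Lemma 1 (The largest current decides the sign).** *If $\sigma\ge4\sqrt\ell$, then*

$$
\Pr(\operatorname{sign}z\ne\operatorname{sign}X_*)\le 6\sqrt\ell/\sigma+1/M.
$$

*Proof.* Assume $n\ge2$. Let $Q$ be the sum of $|X_j|/|X_*|$ over all currents other than $X_*$. The signs agree if $Q<1$, so it suffices to bound $\mathbb EQ$.

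The variable $t_j=\max_{i\ne j}Y_i-\mu_j$ is independent of $g_j$. Hence

$$
\mathbb EQ=\sum_j\mathbb E\,I(t_j),\qquad I(t)=\int_0^\infty e^{-\sigma s}\varphi(t-s)\,ds .
$$

Suppose $t\le R$. Since $R\le\sigma/2$ and $\varphi(t-s)\le\varphi(t)e^{ts}$, (4) gives

$$
I(t)\le 2\varphi(t)/\sigma\le2(R+1)\bar\Phi(t)/\sigma.
$$

If $t>R$, then $\sigma\ge R$ gives $I(t)\le\mathbb Ee^{-R(t-g)}\le e^{-R^2/2}=M^{-2}$.

Finally, $\mathbb E\bar\Phi(t_j)$ is the probability that current $j$ is the largest, and these probabilities sum to one. Thus $\mathbb EQ\le2(R+1)/\sigma+1/M\le 6\sqrt\ell/\sigma+1/M$. ∎

**Lemma 2 (Logarithmically many currents decide the distribution).** *Let $z'$ be the sum of the $k$ currents of largest absolute value, or of all currents if $n\le k$. If $\sigma\ge41\ell^{3/2}$, then $\mathrm{TV}(z,z')\le4M^{-2}$.*

*Proof.* Assume $n>k$, and put $w=7\ell/\sigma\le1$.

*The discarded currents are small.* Let $\Lambda(t)=\sum_j\Pr(Y_j>t)$, and choose $t$ with $\Lambda(t)=5\ell$. The number $K$ of indices with $Y_j>t$ satisfies $\mathbb Ee^K\le e^{5(e-1)\ell}\le e^{9\ell}$. Therefore $\Pr(K>k)\le M^{-2}$.

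The indices with $t-\mu_j>R$ contribute at most $1$ to $\Lambda(t)$. For every other index, (4) gives

$$
\frac{\Pr(Y_j>t+w)}{\Pr(Y_j>t)}\ge e^{-w(R+2)}\ge e^{-28\ell^{3/2}/\sigma}\ge\frac12 .
$$

Thus $\Lambda(t+w)\ge(5\ell-1)/2\ge2\ell$, and $\Pr(\max_jY_j\le t+w)\le M^{-2}$. Outside these two events,

$$
|z-z'|\le ne^{-\sigma w}|X_*|\le M^{-6}|X_*|.
$$

*Cancellation is unlikely.* Put $\eta=M^{-3}$. Given the other currents, the inequality $|z|\le\eta|X_j|$ confines $\ln|X_j|$ to an interval of length at most $\ln\frac{1+\eta}{1-\eta}\le3\eta$. This has probability at most $3\eta/(\sigma\sqrt{2\pi})\le\eta$. A union bound gives $\Pr(|z|\le\eta|X_*|)\le M^{-2}$. Consequently,

$$
\Pr\big(|z'/z-1|>M^{-3}\big)\le3M^{-2}. \tag{6}
$$

*A small relative error is hidden by the common scale.* The average $\bar g=n^{-1}\sum_jg_j$ has law $\mathcal N(0,1/n)$ and is independent of the vector $(g_j-\bar g)_j$. Condition on that vector. The order of the currents is then fixed, and $z=e^{\sigma\bar g}Z$ and $z'=e^{\sigma\bar g}Z'$ for constants $Z,Z'$.

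If $|Z'/Z-1|\le M^{-3}$, then $z$ and $z'$ have the same sign. Moreover, $\ln|z|$ and $\ln|z'|$ are Gaussians of variance $\sigma^2/n$ whose means differ by at most $2M^{-3}$. By (5), the conditional TV distance is at most $2M^{-3}\sqrt n/\sigma\le M^{-2}$. Averaging and using (6) proves the lemma. ∎

### Supplementary Note 2: Proof of the Robustness Guarantee and the Lower Bounds

We first give an ordered variant of Håstad's switching lemma [17], proved by Razborov's encoding method [18]. Kumar [19] showed that waiting for $k$ satisfied terms costs only a factor $2^k$, for gates that become constant once $k$ of their inputs are true. Our neurons depend on which terms are satisfied first, so we include the proof in the form we need.

**Lemma 3 (Switching for the first $k$ terms).** *Let $T_1,T_2,\dots$ be a finite list of terms of width $t\ge1$. Let $G$ return the indices of the first $k\ge1$ satisfied terms, or of all satisfied terms if there are fewer. For $q\le1/2$ and an integer $s\ge1$, the probability that $G$ has decision-tree depth at least $s$ after a $q$-random restriction is at most $2^k(32qt)^s$.*

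*Proof.* Given a restriction $\beta$, compute $G$ by examining the terms in order. Skip a term if it is falsified by $\beta$ and the answers obtained so far. Otherwise *visit* it: query all its unset variables, possibly none, and record it if it is satisfied. Stop after $k$ records or at the end of the list.

Suppose some path makes at least $s$ queries. Choose one and cut it after query $s$. Let $T_{j_1},\dots,T_{j_r}$ be the visited terms, let $V_i$ be the set of variables queried at visit $i$, and let $\pi_i$ be the answers. A visit with $V_i=\varnothing$ produces a record, so $r\le s+k$. Let $\alpha_i$ assign to $V_i$ the values required by $T_{j_i}$, and put $\beta'=\beta\alpha_1\cdots\alpha_r$.

Attach a code consisting of:

- the string $1^{|V_1|}0\cdots1^{|V_r|}0$, padded with zeros to length $2s+k$;
- for each queried variable, its position in its term and the answer received.

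There are at most $2^{2s+k}(2t)^s$ codes.

The restriction $\beta'$ and the code determine $\beta$. Indeed, suppose that we know $j_{i-1}$, with $j_0=0$, and the restriction $\beta\pi_1\cdots\pi_{i-1}\alpha_i\cdots\alpha_r$. This restriction falsifies all terms strictly between $j_{i-1}$ and $j_i$, and it does not falsify $T_{j_i}$. It therefore identifies $j_i$. The code then gives $V_i$ and $\pi_i$, and we replace $\alpha_i$ by $\pi_i$. Once $s$ variables have been identified, freeing them recovers $\beta$.

Finally, $\Pr(\beta)=\big(\tfrac{2q}{1-q}\big)^s\Pr(\beta')\le(4q)^s\Pr(\beta')$. Summing over $\beta'$ and the codes proves the bound. ∎

**Proof of Theorem 3.** Put

$$
M=N+\sigma,\quad \ell=\ln M,\quad k=\lceil11\ell\rceil\le12\ell,\quad \bar h=\frac{1+\varepsilon(\delta)}{\sigma},\quad p=2\bar h\sqrt\ell .
$$

We may assume that the right-hand side of (3) is below one. Then $\bar h<1$, $p<1$ and $\sigma\ge4\sqrt\ell$. If $L\ge3$, then also $\sigma\ge41\ell^{3/2}$. The *level* of a hidden neuron is the length of the longest path to it. We assign level $L$ to the output.

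**(Truncation)** Define a truncated network as follows. First-layer neurons are unchanged. Every other hidden neuron sums only its $k$ largest currents in absolute value, and the output neuron keeps only its largest current.

Couple the two networks neuron by neuron in topological order. As long as the earlier outputs agree, the next neuron has the same coefficients in both networks, and its own noise is fresh. Zero currents can be ignored. Lemma 2 for hidden neurons and Lemma 1 for the output show that truncation changes the acceptance probability by at most

$$
5/M+6\sqrt\ell/\sigma. \tag{7}
$$

This applies to both $\theta$ and $\theta*\delta$.

**(Reduction to coins)** We use an approximate form of the randomized-response decomposition from differential privacy [20]. Take $\theta*\sqrt\delta$ as the nominal weights. For a block $\mathcal B$, put $h=(\ln\delta_e/\sigma)_{e\in\mathcal B}$, so that $\|h\|_2\le\bar h$. The weights $\theta*\delta$ and $\theta$ correspond to drawing the Gaussian vector of this block from $\mu_+=\mathcal N(h/2,I)$ and $\mu_-=\mathcal N(-h/2,I)$, respectively.

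With $\mu=(\mu_++\mu_-)/2$, we have

$$
\frac{d\mu_\pm}{d\mu}(g)=1\pm\tanh\frac{\langle h,g\rangle}2 .
$$

Let $\zeta(g)$ be $p^{-1}\tanh(\langle h,g\rangle/2)$ clipped to $[-1,1]$. Since $\zeta$ is odd and $\mu$ is symmetric, $\nu_\pm=(1\pm\zeta)\mu$ are probability measures. The mixtures

$$
\tfrac{1\pm p}2\,\nu_++\tfrac{1\mp p}2\,\nu_-=(1\pm p\zeta)\mu
$$

differ from $\mu_\pm$ in TV by at most

$$
\mu\big(|\langle h,g\rangle|>2p\big)\le2\bar\Phi(3\sqrt\ell)\le M^{-2}.
$$

Here we used that $\langle h,g\rangle$ has law $\mathcal N(\pm\|h\|_2^2/2,\|h\|_2^2)$ under $\mu_\pm$. Replacing the laws of all blocks by these mixtures changes each acceptance probability by at most $1/M$.

For each block, independently draw one vector from $\nu_+$ and one from $\nu_-$, and let a coin in $\{+1,-1\}$ select between them. Fix all the vectors. The prediction of the truncated network is now a $\{0,1\}$-valued function $F$ of the coins. It remains to compare its means $\mathbb E_pF$ and $\mathbb E_{-p}F$ under independent coins of mean $p$ and $-p$.

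These two laws arise by applying a $p$-random restriction and then setting all free coins to $+1$ or all to $-1$. Hence

$$
|\mathbb E_pF-\mathbb E_{-p}F|\le\Pr(F\text{ is nonconstant after a }p\text{-random restriction}). \tag{8}
$$

**(Collapse of the layers)** Put $t_2=2$ and $t_j=k$ for $j\ge3$. Let $q_j=1/(128t_j)$ for $2\le j<L$, and define $q_L$ by $q_2\cdots q_L=p$. Then

$$
64q_Lt_L=128\,p\,(128k)^{L-2}.
$$

This is at most the right-hand side of (3), so $q_L\le1/2$. Apply restrictions with parameters $q_2,\dots,q_L$ in turn.

A first-layer neuron depends on one coin. Suppose that, before restriction $j$, all hidden neurons of levels $2,\dots,j-1$ have decision trees of depth at most $k-1$. A current entering level $j$ depends on one such earlier value, or on a source, and on the coin of its own device. It therefore has a decision tree of depth at most $t_j$.

Fix a neuron of level $j$. Each leaf of each of its current trees defines a term of width $t_j$, labelled by the value of the current at that leaf. Sort all these terms by decreasing absolute value of the label, breaking ties by the order of the devices. Exactly one term from each tree is satisfied. Thus the first $k$ satisfied terms determine the output of a truncated hidden neuron, whatever its activation. For the output neuron, the first satisfied term determines $F$.

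By Lemma 3 with $s=k$, a hidden neuron of level $j$ fails to have depth at most $k-1$ after restriction $j$ with probability at most $2^k4^{-k}\le M^{-2}$. All such failures together have probability at most $1/M$. For the output, Lemma 3 with both $k$ and $s$ replaced by $1$ bounds the probability of remaining nonconstant by $64q_Lt_L$. So (8) is at most

$$
1/M+128\,p\,(128k)^{L-2}.
$$

**(Robustness guarantee)** Average over the fixed vectors, and add the errors from (7) and from the mixtures. Since $M\ge\sigma$, the left-hand side of (3) is at most

$$
\frac{13}M+\frac{12\sqrt\ell}\sigma+256\,\bar h\sqrt\ell\,(1536\ell)^{L-2}\le281\,\bar h\sqrt\ell\,(1536\ell)^{L-2}\le\bar h\,(C_0\ell)^{L-3/2}. \qquad∎
$$

**Proof of the lower bounds in Theorems 1 and 2.** Choose $a\in A$ and $b\in B$ with the same signs, and put

$$
\rho^2=\sum_{i:\,a_i\ne0}\ln^2(b_i/a_i)>0.
$$

Let $\delta_e=b_i/a_i$ on the devices leaving an input $i$ with $a_i\neq0$, and let $\delta_e=1$ elsewhere. Then $f_\sigma(\theta*\delta,a)=f_\sigma(\theta,b)$ and $\varepsilon(\delta)\le\rho$. In a network that solves the task, the acceptance probabilities at $a$ and $b$ differ by at least $1/3$.

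The disturbance shifts the full Gaussian vector by at most $\rho\sqrt N/\sigma$. By (5), $N\ge\sigma^2/(2\rho^2)$, which is the lower bound in Theorem 2. For large $\sigma$ it follows that $N\ge\sigma\ge2$, so $\ln N\ge\ln\sigma$ and $\ln(N+\sigma)\le2\ln N$. Theorem 3 now gives

$$
2C_0\ln N\ge\Big(\frac{\sigma}{3+3\rho}\Big)^{2/(2L-3)}\ge\frac{\sigma^{2/(2L-3)}}{(3+3\rho)^2}.
$$

These two lower bounds on $\ln N$ give the left-hand side of (2). ∎

### Supplementary Note 3: Construction of Deep Networks

We prove the upper bound in Theorem 1 for $L\ge3$, and then the upper bound in Theorem 2. The amplification follows the circuits for the coin problem [11–13]. The additional points are the gain from the Gaussian tail and the realization of every gate with noisy devices. Throughout, $\sigma$ is large in terms of the task, and $t_+=\max(t,0)$.

**Reduction to threshold tests.** Let $r>0$ be the $\ell_\infty$ distance between $A$ and $B$. Cover $A$ by $J$ cubes of radius $r/3$ with centres in $A$. For each centre $a$ and coordinate $i$, choose a nonzero threshold $\tau$ in each of the intervals

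$$
(a_i-r,\ a_i-r/3)\quad\text{and}\quad(a_i+r/3,\ a_i+r).
$$

This defines $2dJ$ *tests*. Fix $\gamma\in(0,1]$ so small that, for every test, both points $\tau e^{\pm\gamma}$ stay in the interval containing $\tau$.

Call the point closer to $a_i$ *inner* and the other *outer*. An input $x$ *passes* the test if $x_i$ is at the inner point or on the same side of it as $a_i$. It *fails* if $x_i$ is at or beyond the outer point. Every $x\in A$ passes all tests of some cube, and every $x\in B$ fails some test of every cube.

**Parameters.** We may assume $L\le\lceil\ln\sigma\rceil+2$, because at that depth $\sigma^{2/(2L-3)}\le e$ already. For a large constant $D$ depending only on the task, set

$$
\lambda=D\sigma^{2/(2L-3)}+4\ln\sigma,\qquad W=\lceil e^{3\lambda}\rceil,\qquad m=\lceil\lambda e^\lambda\rceil,
$$

$$
\Delta_1=\min\Big\{\frac14,\frac{\gamma\sqrt\lambda}{6\sigma}\Big\},\qquad \Delta_{j+1}=\min\Big\{\frac14,\frac{\lambda\Delta_j}4\Big\}.
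$$

For $D\ge36/\gamma^2$ we have $\Delta_j\ge1/\sigma\ge6e^{-\lambda}$ for all $j$. Also,

$$
\lambda\Delta_{L-2}=\min\Big\{\frac\lambda4,\ \frac{4\gamma}{3\sigma}\Big(\frac\lambda4\Big)^{L-3/2}\Big\}\ge\frac{\gamma D}4. \tag{9}
$$

Each test receives $W$ neurons in each of the layers $1,\dots,L-2$. The *activity* of such a layer is $e^\lambda$ times the fraction of its neurons that are active. We first analyse a test only at its inner and outer points.

**First layer.** Define $R$ by $\bar\Phi(R)=e^{-\lambda}$. For large $D$ we have $R\ge\sqrt\lambda$. The first layer of a test consists of $W$ independent copies of one of the two neurons

$$
\big(\xi\,x_i/\tau-e^{\sqrt2\sigma R}\xi'\big)_+\qquad\text{or}\qquad\big(e^{-\sqrt2\sigma R}\xi'-\xi\,x_i/\tau\big)_+, \tag{10}
$$

where $\xi,\xi'$ are the noise factors of its two devices. A neuron is active when it is positive.

Put $h=\gamma/(\sqrt2\sigma)\le R/2$. At the two points of the test, the probabilities of being active are $\bar\Phi(R-h)$ and $\bar\Phi(R+h)$. The choice in (10) decides which point has the larger probability. By (4) and $Rh\ge4\Delta_1$,

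$$
e^\lambda\bar\Phi(R-h)\ge e^{Rh/2}\ge1+2\Delta_1,\qquad e^\lambda\bar\Phi(R+h)\le e^{-Rh}\le1-2\Delta_1. \tag{11}
$$

The last step uses $e^{-y}\le1-y/2$ on $[0,1]$.

**Amplification.** For now, treat the later neurons as ideal NOR gates. A *group* consists of $m$ independent uniform choices from one layer of a test. It is *silent* if it contains no active neuron. Each neuron in layers $2,\dots,L-2$ receives its own independent group from the preceding layer, and is active exactly when that group is silent.

At activity $\alpha$, a group is silent with probability $(1-\alpha e^{-\lambda})^m$. Using $-y-y^2\le\ln(1-y)$ for $0\le y\le1/2$, and $1-y\le e^{-y}$, we obtain

$$
\begin{aligned}
\alpha\ge1+\Delta_j&\ \Longrightarrow\ e^\lambda\Pr(\text{silent})\le e^{-\lambda\Delta_j}\le1-2\Delta_{j+1},\\
\alpha\le1-\Delta_j&\ \Longrightarrow\ e^\lambda\Pr(\text{silent})\ge e^{\lambda\Delta_j-3\lambda e^{-\lambda}}\ge e^{\lambda\Delta_j/2}\ge1+2\Delta_{j+1}.
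\end{aligned} \tag{12}
$$

Given the earlier layers, Hoeffding's inequality shows that an activity differs from its conditional mean by more than $1/\sigma$ with probability at most

$$
2\exp(-2We^{-2\lambda}/\sigma^2)\le2e^{-2\sigma^2}.
$$

There are $O(\ln\sigma)$ combinations of test, layer and point. So (11) and (12) give the following by induction, with probability at least $0.9$. In every test, layer $j$ has activity at least $1+\Delta_j$ at one point and at most $1-\Delta_j$ at the other, and the two points exchange roles at each layer. Make the choice in (10) so that layer $L-2$ has its low activity at the inner point.

Now draw $\lceil e^\lambda\rceil$ *final groups* from layer $L-2$ of each test. We want the following property.

> **(G)** In every test, some final group is silent at the inner point, and no final group is silent at the outer point.

Given the activity bounds, (9) and (12) show that a test violates (G) with probability at most $\exp(-e^{\gamma D/8})+2e^{-\gamma D/4}$. For large $D$, the sum over all tests is at most $0.1$. By averaging, we can fix all groups so that (G) holds with probability at least $0.8$ over the first-layer noise.

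**Realization with noisy devices.** Layer $L-1$ has one NOR gate for each cube and each choice of one final group from each of its $2d$ tests. This gate reads the union of the chosen groups. The output neuron reads all of layer $L-1$.

The graph is now fixed. Choose $H$ so large that, with probability at least $0.9$, the following both hold:

- every noise factor lies in $[e^{-H},e^H]$;
- every positive first-layer value at an inner or outer point is at least $e^{-H}$.

Implement a NOR gate with input set $S$, and the output neuron, by

$$
y_v=\Big(\xi_{0v}-e^{3H}\sum_{u\in S}\xi_{uv}y_u\Big)_+,\qquad z_o=\sum_u\xi_{uo}y_u-e^{-4H}\xi_{0o}, \tag{13}
$$

where the index $0$ denotes the bias. All hidden values are nonnegative. If all inputs of a gate are zero, its value is at least $e^{-H}$. If some input is at least $e^{-H}$, its value is zero. Hence, at the inner and outer points, the noisy layers $1,\dots,L-2$ agree with the ideal gates. With probability at least $0.7$, both this and (G) hold. Fix such a draw of the devices.

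All weights between hidden neurons are negative. So the neurons in one layer of a test are monotone functions of $x_i$, in a common direction that alternates from layer to layer. In layer $L-2$ they are nonincreasing in the direction from the outer point to the inner point. Therefore, if $x$ passes a test, one of its final groups has only zero values. If $x$ fails a test, each of its final groups contains a value of at least $e^{-H}$.

For $x\in A$, some neuron in layer $L-1$ is consequently at least $e^{-H}$, and $z_o\ge e^{-2H}-e^{-3H}>0$. For $x\in B$, all of layer $L-1$ is zero, and $z_o<0$. The network is thus correct on all of $A\cup B$. Its number of devices is at most

$$
2dJ\,LW(m+1)+J\lceil e^\lambda\rceil^{2d}(2dm+2)+1=e^{O(\lambda)},
$$

with a constant independent of $L$. This proves the upper bound in Theorem 1 for $L\ge3$. ∎

**Proof of the upper bound in Theorem 2.** For each test, use $n=\lceil D'\sigma^2\rceil$ neurons $(\xi x_i/\tau-\xi')_+$. Their probability of being active is monotone in $x_i$, and equals $\bar\Phi(\mp h)=\tfrac12\pm\Theta(1/\sigma)$ at $\tau e^{\pm\gamma}$.

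Fix $x\in A\cup B$ and take the constant $D'$ large. By Hoeffding's inequality, with probability at least $0.9$, majority votes give the right answer for all tests that $x$ passes or fails. An OR over the cubes of the AND of their tests then gives the correct label.

Majority on $n$ bits has circuits of fan-in two, size $O(n)$ and depth $O(\log n)$ [21]. Convert the whole circuit to NOR gates and realize it by (13), with the output neuron reading the last gate. The probability that a first-layer value lies in $(0,e^{-H})$ is at most $e^{-H}$ times the maximum of the density of $\xi'$, uniformly in $x$. A single sufficiently large $H$ therefore makes all gates correct with probability at least $0.9$ at each $x$. The network solves the task with $O(\sigma^2)$ devices and depth $O(\ln\sigma)$. ∎

### Supplementary Note 4: Construction with One Hidden Layer

It remains to prove the upper bound in Theorem 1 for $L=2$. Call a quantity *moderate* if its absolute value is at most $e^{C\sigma^2}$ for a constant $C$ depending only on the task. Every fixed moment $\mathbb E\xi^s=e^{s^2\sigma^2/2}$ is moderate and at least one. By the Stone–Weierstrass theorem, fix a polynomial $P$ with $P\ge3$ on $A$ and $P\le-3$ on $B$.

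**Matching the mean.** We first find moderately many noisy ReLU neurons $y_j(x)$ with moderate weights, and moderate coefficients $c_j$, such that

$$
\Big|\sum_jc_j\,\mathbb Ey_j(x)-P(x)\Big|\le1\qquad\text{on }A\cup B. \tag{14}
$$

The constant and linear terms of $P$ are represented exactly, since $\mathbb E(\xi_0)_+=e^{\sigma^2/2}$ and $\mathbb E(\xi x_i)_+-\mathbb E(-\xi x_i)_+=e^{\sigma^2/2}x_i$.

By polarization, a monomial $x^\alpha$ of degree $n\ge2$ is a fixed linear combination of powers $\langle\omega,x\rangle^n$. Substitute $\xi_ix_i$ for $x_i$ in this identity and take expectations. With $S=\sum_i\omega_i\xi_ix_i$, the same combination of the moments $\mathbb ES^n$ equals $x^\alpha\prod_i\mathbb E\xi_i^{\alpha_i}$. Moreover,

$$
S^n\xi_0^{1-n}=n(n-1)\int_0^\infty\tau^{n-2}\big[(S-\tau\xi_0)_++(-1)^n(-S-\tau\xi_0)_+\big]\,d\tau .
$$

Take expectations, with $\xi_0$ independent of $S$, and divide by the moments of the noise. The remaining part of $P$ becomes a combination of a fixed number of integrals

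$$
\int_0^\infty\tau^{n-2}\,\mathbb E(\pm S-\tau\xi_0)_+\,d\tau,
$$

with coefficients bounded independently of $\sigma$.

Since $(|S|-\tau\xi_0)_+\le|S|^{n+1}(\tau\xi_0)^{-n}$, the part of such an integral beyond $T$ is at most $\mathbb E|S|^{n+1}\,\mathbb E\xi_0^{-n}/T$. A moderate $T$ makes the total truncation error at most $1/2$ on $A\cup B$. On $[0,T]$, the integrands have moderate Lipschitz constants in $\tau$, uniformly on $A\cup B$. Riemann sums with moderately many points therefore add an error of at most $1/2$. This proves (14).

**Averaging.** Give neuron $j$ the output weight $c_je^{-\sigma^2/2}$. The resulting noisy output $Z(x)$ has mean $\sum_jc_j\mathbb Ey_j(x)$. There is a moderate $K\ge1$ that bounds both $\mathbb EZ(x)^2$ on $A\cup B$ and the expected Lipschitz constant of $Z$.

Take $\kappa$ independent copies of the hidden layer, feed them to one output neuron, and divide the output weights by $\kappa$. The output $z_o$ has the same mean, variance at most $K/\kappa$, and expected Lipschitz constant at most $K$. By Markov's inequality, it is $10K$-Lipschitz with probability at least $0.9$.

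Choose $1/(20K)$-nets of $A$ and of $B$, each inside its own set. Their total size $V$ is moderate. For $\kappa=\lceil10KV\rceil$, Chebyshev's inequality shows that, with probability at least $0.9$, the output is within $1$ of its mean at all net points.

When both events hold, $z_o\ge3-1-1-\tfrac12>0$ throughout $A$, and likewise $z_o<0$ throughout $B$. The number of devices is moderate, which completes the proof of Theorem 1. ∎
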